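# Efficient Collaborative Learning Under Conflicting Labeling Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative PAC learning is a model in which a server draws labeled examples from $n$ clients and returns an accurate classifier to each. Deng and Qiao showed that if the clients use $k$ unknown labeling functions from a class of VC dimension $d$, then $O(kd\log(n/k)+n\log n)$ examples suffice. Their learner takes exponential time, and they asked whether sample-efficient learning is itself intractable. We answer this question and quantify the loss. We adapt the random client grouping used in Byzantine-robust federated bandits to obtain Group-Learn. For fixed $k\ge2$ and $n=d$, it learns any class from $O(dn/\log n)$ examples with polynomially many calls to an empirical risk minimization (ERM) oracle. We prove that no learner restricted to such calls does better. For parities, we give a polynomial-time learner that uses $O(dn^{1-1/k})$ examples. We show that this exponent is optimal among all polynomial-time learners, assuming that learning parity with noise (LPN) is hard at low noise rates.

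**Impact Statement.** Institutions that train models together often disagree on how data should be labeled. In statistical terms, a few conflicting conventions cost almost nothing. This work shows that in computational terms they can cost nearly the entire benefit of collaboration. It identifies the best saving available from a general-purpose training routine, and shows that the structure of the model class can recover part of the remainder.

## I. Introduction

Collaborative PAC learning models a server that must produce an accurate classifier for each of $n$ clients with different data distributions [1]. Treating the clients separately takes $\Theta(nd)$ examples for a class of VC dimension $d$. If all clients share one labeling function, $O((d+n)\log n)$ examples suffice, and any efficient learner for the class gives an efficient collaborative learner.

Deng and Qiao [2] allowed each client to use one of $k$ labeling functions, with the assignment hidden from the server. The sample complexity grows by at most a factor of order $k$, but their algorithm searches over partitions of the clients. They proved this search NP-hard, and noted that this does not constrain learners that avoid the search and output more than $k$ classifiers. They asked: "Can we prove the intractability of sample-efficient learning directly, at least for specific hypothesis classes?" In the other direction, to our knowledge, no efficient learner with $o(nd)$ examples was known for general classes and distributions.

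Our starting point comes from a different problem. Saday, Demirel, Yıldırım and Tekin [3] study federated bandits with Byzantine clients. Pooling a group of clients reduces statistical error, but one bad member ruins the group. They therefore form random groups that are small enough for most to be clean, and take a median across groups. The cap on the group size limits what their algorithm gains from collaboration, however many clients take part.

The same tension governs our problem, because each client sees those with another labeling function as Byzantine. These may be the majority, so a median is of no use. However, a client can test a classifier on its own data, so it needs only one clean group. This lets the group size grow logarithmically with the number of groups tried. Our hard instances reverse the idea: they ensure that a clean group large enough to be useful cannot be found.

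We make the following contributions, for every fixed $k\ge 2$.

- We propose Group-Learn, which saves a factor of order $\log Q$ over separate learning with $Q$ ERM calls (Theorem 1). We prove a matching unconditional lower bound (Theorem 2).
- We learn parities in polynomial time from $O(dn^{1-1/k}+n\log n)$ examples, under arbitrary client distributions (Theorem 3).
- We prove that the exponent $1-1/k$ is optimal under low-noise LPN, with no restriction on the form of the learner or its output (Theorem 4). This answers the question of [2].

## II. Related Work

**Table I.** Examples needed, divided by $d$, for $n=d$ and fixed $k$.

| Study | Setting | Computation | Upper bound | Computational lower bound |
|---|---|---|---|---|
| [1] | $k=1$ | polynomially many calls | $O(\log n)$ | – |
| [2] | general | exponential | $O(\log n)$ | restricted learners only |
| [2] | identical marginals | $k$ calls | $O(\log n)$ | – |
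| [2] | 2-refutable classes | polynomially many calls | $O(n^{c_k})$, $c_k<1$ | – |
| This work | general | polynomially many calls | $O(n/\log n)$ | $\Omega(n/\log n)$ |
| This work | parities | polynomial time | $O(n^{1-1/k})$ | $n^{1-1/k-o(1)}$ under LPN |

### A. Collaborative Learning

The closest work is [2]. Its efficient learners require either identical marginals or a 2-refutable class, in which every inconsistent dataset contains an inconsistent pair. Parities are not 2-refutable. Qiao [5] studied one labeling function with adversarial clients. We take the scheme of retiring satisfied clients in phases from [1], and the simulation of a mixture from per-client pools from [5].

Bairaktari et al. [6] proved hardness for a different multitask model, in which tasks share features. Our oracle model is in the spirit of Hazan and Koren [7].

### B. Grouping and Linearization

The rule for the group size in [3] builds on the median-of-means analysis of Laforgue et al. [4]. Drawing subsets until one is clean goes back to information-set decoding [8] and RANSAC [9]. Searching subsets of logarithmic size also appears in approximate coloring [10].

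Our parity learner goes beyond grouping. It treats a product of $k$ linear equations as one linear equation in more variables, as in generalized principal component analysis [11] and the Arora–Ge algorithm [12]. Those methods recover the hidden linear forms from data that are rich enough. Our distributions are arbitrary, so the forms need not be identifiable, and we predict without recovering them.

### C. Motivating Example

Consider $n$ clinics, each of which labels scans according to one of two diagnostic guidelines. Their patient populations differ, so the records of a few clinics may never visibly conflict. A coordinator would like to pool clinics that follow the same guideline. If conflicts appear only after many clinics have been pooled, trial and error is very unlikely to find a compatible set. Theorem 2 turns this difficulty into a lower bound.

## III. Problem Formulation

### A. Collaborative Learning Setup

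Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, and let $k\ge2$. There are unknown functions $f_1,\dots,f_k\in\mathcal F$. Client $i\in[n]$ has an unknown *type* $c(i)\in[k]$ and an unknown distribution $D_i$. On request, it returns $(x,f_{c(i)}(x))$ with a fresh $x\sim D_i$. This is the $(k,0)$-realizable setting of [2].

Let $\mathrm{err}_i(h)=\mathbb P_{x\sim D_i}(h(x)\ne f_{c(i)}(x))$. A learner is *$(\epsilon,\delta)$-PAC* if, with probability at least $1-\delta$, its outputs satisfy $\mathrm{err}_i(h_i)\le\epsilon$ for all $i$.

### B. Efficient Learners

An *ERM oracle* takes a dataset and returns a member of $\mathcal F$ with the smallest training error. The dataset may be weighted or made up by the learner.

**Definition 1.** A *$Q$-call learner* knows $\mathcal X,n,k,d$ and accesses $\mathcal F$ only through at most $Q$ oracle calls. Its computation is otherwise unrestricted. It must succeed for every class of VC dimension at most $d$ and every tie-breaking rule of the oracle.

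For the class of parities $x\mapsto\langle s,x\rangle$ on $\mathbb F_2^d$, we instead consider arbitrary polynomial-time learners that output circuits. A single parity can be learned from $O(d)$ examples by Gaussian elimination. The following assumption, with parameter $\theta\in(0,1)$, is used only in Section VI-B.

**Assumption 1** (LPN$_\theta$). Let $A\in\mathbb F_2^{D^3\times D}$ and $s\in\mathbb F_2^D$ be uniform, and let $e$ have independent Bernoulli$(D^{-\theta})$ entries. Then $[A\mid As+e]$ is *pseudorandom*: no probabilistic polynomial-time algorithm distinguishes it from a uniform matrix with non-negligible advantage.

The case $\theta=1/2$ is the noise regime of Alekhnovich [13]. Noise rates below $D^{-\theta}$ for every $\theta<1$ are also used in cryptography [14].

### C. Overhead

The *sample complexity* of a learner is its worst-case expected number of examples. Its *overhead* is the sample complexity at $\epsilon=\delta=0.1$, divided by $d$.

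We use two classical facts. On one realizable distribution, ERM has error at most $\epsilon$ with probability $1-\xi$ after $O((d\log(1/\epsilon)+\log(1/\xi))/\epsilon)$ examples [15]. By Sauer's lemma [16], a family of VC dimension at most $r$ on $t$ points has at most $\sum_{i\le r}\binom ti\le(t+1)^r$ members.

## IV. Group-Learn Algorithm

Group-Learn takes a group size $B\ge1$ and any PAC learner $\mathsf L$ for $\mathcal F$, such as one ERM call. Set

$$G=\left\lceil(4k)^B\left(n+\ln\tfrac{2n}{\delta}\right)\right\rceil,\qquad \xi=\frac{\delta}{8n^2G}.$$

Let $m$ be a sample size at which $\mathsf L$ attains error $\epsilon/4$ with probability $1-\xi$. On data that are not realizable, $\mathsf L$ may return any classifier.

### A. Client Side

In each phase, an active client supplies a *pool* of $\rho=\lceil 2m/B+\ln(1/\xi)\rceil$ examples. Once the classifiers of the phase are fixed, it supplies $v=\lceil12\ln(1/\xi)/\epsilon\rceil$ validation examples. It *accepts* a classifier that errs on at most $\epsilon v/2$ of them.

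### B. Server Side

To train on a group, the server draws $m$ members uniformly with replacement. Each draw consumes the next example in that member's pool, and $\mathsf L$ is run on the result. Every group reads the pools from the beginning, so extra groups cost no extra examples. A group that exhausts a pool is skipped.

**Algorithm 1: Group-Learn (server side)**

1. Set $\mathcal A_1=[n]$ and $p=1$.
2. While $|\mathcal A_p|\ge4kB$:
   - Collect a new pool from each client in $\mathcal A_p$.
   - Draw $G$ independent uniform $B$-subsets of $\mathcal A_p$, and train on each.
   - Let each client validate the classifiers of its groups. A client that accepts one receives it and retires. The others form $\mathcal A_{p+1}$.
   - Abort if $|\mathcal A_{p+1}|\ge|\mathcal A_p|/2$. Otherwise increase $p$ by one.
3. For each remaining client, run $\mathsf L$ on $m$ fresh examples from that client.

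## V. Theoretical Analysis

### A. Preliminary Technical Results

**Lemma 1** (Validation). A client rejects a fixed classifier of error at most $\epsilon/4$ with probability at most $\xi$. It accepts one of error above $\epsilon$ with probability at most $\xi$.

*Proof.* The multiplicative Chernoff bounds give $e^{-\epsilon v/12}$ and $e^{-\epsilon v/8}$, respectively. ∎

Call a group *pure* if its members have the same type. The next lemma replaces the requirement in [3] that most groups be clean.

**Lemma 2** (Pure groups). Consider a phase with $N$ active clients. With probability at least $1-\delta/(2n)$, every set of at least $N/2$ active clients contains one of the drawn groups that is pure.

*Proof.* Such a set contains $u\ge N/(2k)\ge2B$ clients of one type. A random group lies among them with probability at least $((u-B)/N)^B\ge(4k)^{-B}$. A union bound over the sets gives a failure probability of at most $2^n\exp(-G(4k)^{-B})\le\delta/(2n)$. ∎

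Let $\mathcal E$ be the *good event* on which all classifiers from Step 3 have error at most $\epsilon$, and the following hold in every phase:

1. The conclusion of Lemma 2 holds.
2. Every pure group yields a classifier whose average error over its members is at most $\epsilon/4$.
3. Neither validation error described in Lemma 1 occurs.

**Lemma 3.** $\mathbb P(\mathcal E)\ge1-\delta$.

The proof is a union bound and is given in the Appendix.

### B. PACness, Sample Complexity and Oracle Complexity

**Theorem 1** (Upper bound). Group-Learn is $(\epsilon,\delta)$-PAC. It runs $\mathsf L$ at most $G\log_2n+n$ times, and the number of examples it draws is

$$O\left(\Big(\frac nB+kB\Big)m+\frac{n\,(B\log k+\log(n/\delta))}{\epsilon}\right).$$

*Proof.* Assume $\mathcal E$, and suppose that $|\mathcal A_{p+1}|\ge|\mathcal A_p|/2$. Then $\mathcal A_{p+1}$ contains a pure group of phase $p$. The classifier of that group has error at most $\epsilon/4$ for some member. That member accepted it and retired, which is a contradiction. Hence the algorithm does not abort. On $\mathcal E$, every classifier handed out has error at most $\epsilon$.

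In every run, the abort rule allows at most $\log_2n$ phases and gives $\sum_p|\mathcal A_p|\le2n$. The number of examples is therefore at most $2n(\rho+v)+4kBm$. Finally, $\ln(1/\xi)=O(B\log k+\log(n/\delta))$. ∎

### C. Optimality of Grouping

Group-Learn saves a factor of order $B$ at a cost exponential in $B$. We now show that no use of the oracle improves this trade-off. The first lemma is shared by both of our lower bounds.

**Lemma 4** (Unseen labels). Let each client be uniform on a list of $w$ examples. Suppose that the $nw$ labels are independent uniform bits, independent of the points, and are revealed only by sampling. A procedure that draws at most $nw/2$ examples attains error at most $0.1$ on every list with probability at most $1/2$.

*Proof.* Condition on the points, the coins and the draws. There are $u\ge nw/2$ unseen labels, and the number of errors on them is Binomial$(u,1/2)$. Success requires this number to be at most $0.1nw<u/2$. The claim follows by symmetry. ∎

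An ERM oracle can reveal a function that is only slightly correlated with the query. We will hide the labeling functions among decoys that fit each query at least as well. The next lemma bounds the number of decoys needed.

**Lemma 5** (Decoupling). Let $\sigma,\sigma^1,\dots,\sigma^w$ be i.i.d., let $Z_1,\dots,Z_w$ be real functions, and let $q=\mathbb P(\sum_aZ_a(\sigma)<\tau)$. Then

$$\mathbb P\Big(\sum_aZ_a(\sigma^a)<\tau\Big)\ge q^w/w.$$

*Proof.* With probability $q^w$, we have $\sum_aZ_a(\sigma^b)<\tau$ for every $b$. On this event, with superscripts taken modulo $w$,

$$\sum_{j=0}^{w-1}\sum_aZ_a(\sigma^{a+j})=\sum_b\sum_aZ_a(\sigma^b)<w\tau .$$

So at least one of the $w$ shifted sums is below $\tau$. All shifted sums have the same distribution, and a union bound completes the proof. ∎

**Theorem 2** (Oracle lower bound). Let $Q\ge1$ be an integer and $d\ge8\log_2(20nQ)$. Already for $k=2$, every $(0.1,0.1)$-PAC $Q$-call learner has sample complexity at least

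$$\frac{nd}{160\log_2(20Q)}.$$

*Proof.* Let $\Lambda=\log_2(20Q)$ and $w=\lfloor d/(4\Lambda)\rfloor\ge d/(8\Lambda)$. Set $\mathcal X=[n]\times[w]$, $L=nw$ and $\gamma=(20Q)^{-w}/w$. Identify classifiers with points of the cube $\{0,1\}^L$.

*Decoys.* Open affine halfspaces have VC dimension $L+1$, so they cut out at most $2^{(L+1)^2}$ subsets of the cube. A list of $(L+1)^2/\gamma$ uniform points misses a given subset of density at least $\gamma$ with probability at most $e^{-(L+1)^2}$. Hence some set $\mathcal N$ of at most that size meets every halfspace of density at least $\gamma$. Fix such a set.

*Instance.* Draw $y\in\{0,1\}^{\mathcal X}$ and $\sigma\in\{0,1\}^n$ uniformly and independently. Define

$$f(i,a)=y(i,a)\oplus\sigma_i,\qquad \mathcal F=\mathcal N\cup\{f,1-f\}.$$

We have $|\mathcal F|\le8n^2w^3(20Q)^w$, so the VC dimension is at most $3+2\log_2n+2w\Lambda\le d$. Client $i$ is uniform on $\{i\}\times[w]$. It uses $f$ if $\sigma_i=0$ and $1-f$ otherwise. In both cases its labels are $y(i,\cdot)$. The oracle returns the first best member of $\mathcal N$, unless $f$ or $1-f$ is strictly better.

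*One query.* Fix $y$ and a dataset. The training error $\Phi(g)$ is affine in $g$, so it can be written as $\sum_a\Phi_a(g(\cdot,a))$. Let $\tau=\min_{\mathcal N}\Phi$. The halfspace $\{\Phi<\tau\}$ misses $\mathcal N$, so its density is below $\gamma$.

Put $Z_a(\sigma)=\Phi_a(y(\cdot,a)\oplus\sigma)$. Then $\sum_aZ_a(\sigma)=\Phi(f)$, whereas $\sum_aZ_a(\sigma^a)$ is the value of $\Phi$ at a uniform point of the cube. Lemma 5 gives $\mathbb P_\sigma(\Phi(f)<\tau)<1/(20Q)$. The same holds for $1-f$, which has the same distribution given $y$.

*The whole run.* Consider the *null run*, in which the oracle always answers from $\mathcal N$. Cut off both this run and the real run if they request more than $Q$ calls or $nw/2$ examples, and count a cutoff as a failure. Given $y$, the null run is independent of $\sigma$. By a union bound over its queries, the two runs differ with probability at most $2Q/(20Q)=0.1$. By Lemma 4, the null run succeeds with probability at most $1/2$.

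Suppose the sample complexity were at most $nw/20$. By Markov's inequality, the real run would be cut off with probability at most $0.1$. The learner would then succeed with probability at most $0.7$, a contradiction. ∎

**Corollary 1.** Fix $k\ge2$, and let $n\le d$ and $n^2\le Q\le2^{\sqrt n}$. As $n\to\infty$, the optimal overhead of $Q$-call learners is $\Theta(n/\log Q)$.

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with ERM and $B=\lfloor\log Q/(4\log(4k))\rfloor$. The number of calls is $O(Q^{1/4}n\log n)$, which is at most $Q$ for large $n$. Also $m=O(d+\log Q)=O(d)$. Since $(\log_2Q)^2\le n\le d$, every term of the sample bound is $O(nd/\log Q)$. ∎

## VI. Results for Parities

Theorem 2 leaves room for learners that exploit a known class. We now determine how much they can gain for parities.

### A. A Polynomial-Time Learner

The learner first solves a weaker task: given $k$ points, rule out one of their $2^k$ possible labelings.

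**Definition 2.** An *excluder* is a map $\phi:\mathcal X^k\to\{0,1\}^k$. Its *failure rate* for client $j$ is

$$\mathrm{fail}_j(\phi)=\mathbb P\big(\phi(x_1,\dots,x_k)=(y_1,\dots,y_k)\big),$$

where $(x_r,y_r)$ are $k$ independent examples from that client.

**Lemma 6** (Building excluders). Let $\mathcal F$ be the class of parities, let $\gamma\in(0,1)$, and consider $N$ clients. Put

$$C=18k^24^k/\gamma^2,\qquad m=\lceil C(1+d/N^{1/k})\rceil .$$

From $km$ examples per client, one can construct excluders with $\frac1N\sum_j\mathbb E\,\mathrm{fail}_j(\phi_j)\le\gamma$. For fixed $k$, construction and evaluation take time polynomial in $N$, $d$ and $1/\gamma$.

The proof is in the Appendix. Its source of savings is that $km$ examples from one client give $m^k$ linear equations in only $(d+1)^k$ shared unknowns. The next lemma converts an excluder into a classifier using the halving rule [17].

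**Lemma 7** (From excluders to classifiers). Let $t\ge k$. From $\phi$ and $t$ fresh examples of client $j$, one can construct $h$ with

$$\mathbb E\,\mathrm{err}_j(h)\le\frac{k\log_2t}{t}+t^k\,\mathrm{fail}_j(\phi).$$

Evaluating $h$ takes $t^{O(k)}$ steps and calls to $\phi$.

*Proof.* List the examples and choose a uniform position $a\in[t]$. To predict at $x$, replace the point in position $a$ by $x$. Let $H$ consist of all $b\in\{0,1\}^t$ such that

$$(b_{a_1},\dots,b_{a_k})\ne\phi(x_{a_1},\dots,x_{a_k})\quad\text{for all }a_1<\dots<a_k .$$

No $k$ positions are shattered, so $|H|\le t^k$. The same bound holds for the admissible prefixes of each length, so $H$ can be listed by extending prefixes. Predict the majority value of $b_a$ among members of $H$ that match the labels before position $a$, breaking ties arbitrarily.

For a fresh $x$, the modified list is i.i.d. and independent of $a$. Its true labeling lies in $H$ except with probability $t^k\,\mathrm{fail}_j(\phi)$. When it does, each position with a wrong majority at least halves the set of matching members. There are thus at most $\log_2|H|$ such positions. ∎

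**Theorem 3** (Learning $k$ parities). Fix $k\ge2$ and $\epsilon\in(0,1)$. There is an $(\epsilon,\delta)$-PAC learner for parities that runs in time polynomial in $n$, $d$ and $\log(1/\delta)$, and has sample complexity

$$O\big(d\,n^{1-1/k}+n\log(n/\delta)\big).$$

*Proof.* Choose $t\ge k$ with $k\log_2t/t\le\epsilon/32$, and let $\gamma=\epsilon/(32t^k)$. Run at most $\bar p=\lceil\log_2(2n/\delta)\rceil$ phases. In phase $p$, apply Lemmas 6 and 7 to the $N_p$ active clients, using fresh examples. Each client validates its classifier as in Lemma 1, with $\xi=\delta/(4n\bar p)$, and retires if it accepts.

The expected error, averaged over active clients, is at most $\epsilon/16$. By Markov's inequality, the expected number of clients with error above $\epsilon/4$ is at most $N_p/4$. False rejections add at most $\xi N_p\le N_p/4$. Therefore $\mathbb E N_p\le2^{1-p}n$. Some client remains after the last phase with probability at most $\delta/2$. Some client accepts a classifier of error above $\epsilon$ with probability at most $n\bar p\xi\le\delta/2$.

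Phase $p$ draws $O(dN_p^{1-1/k}+N_p\log(n/\delta))$ examples. By Jensen's inequality, $\mathbb EN_p^{1-1/k}\le(2^{1-p}n)^{1-1/k}$. Summing the geometric series gives the bound. ∎

### B. A Matching Hardness Result

We build an instance with a hierarchy of types, in which each type is hidden by the contamination from all rarer types. Fix $k$ and $\theta$, let $d$ be large, and set

$$w=\Big\lfloor\tfrac18d^{\theta(1-1/k)}\Big\rfloor,\qquad n_j=\Big\lfloor\frac d{2w}\Big\rfloor\Big\lfloor\frac{d^\theta}{4w}\Big\rfloor^{j-1},\qquad d_j=d-k+j .$$

Every $n_j$ tends to infinity, and $n_jw=O(d^2)$ for $j\le k$. Moreover, $n_k\ge d\cdot d^{\theta(k-1)}/(8w)^k\ge d$.

Divide the rows of a matrix over $\mathbb F_2$ into *blocks* of $w$ rows. Call the matrix *$j$-explained* if there are $j$ vectors, each with last coordinate 1, such that every block has one of them in its kernel. Equivalently, in each block the last column is given by one of $j$ parities of the other columns.

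**Lemma 8** (Pseudorandom instances). Under LPN$_\theta$, for each $j\in[k]$ there is a pseudorandom matrix $M_j$, with $n_j$ blocks and $d_j+1$ columns, that is $j$-explained with probability $1-o(1)$.

*Proof.* Let $M_1$ be uniform. It has at most $d/2$ rows, so its first $d_1$ columns have full row rank with probability $1-o(1)$. In that case it is 1-explained.

For $j\ge2$, draw $e\in\mathbb F_2^{n_jw}$ with independent Bernoulli$(d_j^{-\theta})$ entries. Call block $i$ *noisy* if its part $e_i$ is nonzero. The expected number of noisy blocks is at most $2n_jwd^{-\theta}\le n_{j-1}/2$. By the Chernoff bound, there are at most $n_{j-1}$ of them with probability $1-o(1)$.

Form a matrix $A$ with $n_j$ blocks and $d_j$ columns as follows. Fill the noisy blocks with successive blocks of an independent $M_{j-1}$, for as long as these last, and add $e_i$ to the last column of each. Fill all other blocks uniformly. Draw a uniform $s\in\mathbb F_2^{d_j}$ and put

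$$M_j=[A\mid As+e].$$

Suppose that $M_{j-1}$ is $(j-1)$-explained and has enough blocks. A block of $M_j$ that is not noisy has $(s,1)$ in its kernel. For a noisy block, let $u$ be the kernel vector of the block of $M_{j-1}$ that was used. The last coordinate of $u$ is 1, so $A_iu=e_i$. Hence $(s+u,1)$ lies in the kernel of $[A_i\mid A_is+e_i]$. Thus $M_j$ is $j$-explained.

The construction runs in polynomial time. By induction, replacing $M_{j-1}$ with a uniform matrix changes $M_j$ indistinguishably. After this replacement, $A$ is uniform and independent of $e$, and it has at most $d_j^3$ rows. Assumption 1 then shows that $[A\mid As+e]$ is pseudorandom. ∎

**Theorem 4** (Hardness). Fix $k\ge2$ and assume LPN$_\theta$. For parities with $n=d$ clients and $k$ labeling functions, every polynomial-time $(0.1,0.1)$-PAC learner has overhead $\Omega(n^{\theta(1-1/k)})$.

*Proof.* Suppose that a learner has sample complexity at most $nw/20$ for infinitely many $d$. Given a matrix with $n_k\ge n$ blocks and $d+1$ columns, simulate client $i$ by drawing uniform rows of block $i$, with the last entry as the label. Run the learner, and reject if it exceeds its time bound or requests more than $nw/2$ examples. Otherwise, accept exactly when every output has error at most $0.1$ on its block.

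A $k$-explained matrix defines a valid instance. By Lemma 8 and Markov's inequality, the test accepts $M_k$ with probability at least $0.8-o(1)$. By Lemma 4, it accepts a uniform matrix with probability at most $1/2$. This contradicts the pseudorandomness of $M_k$. The overhead therefore exceeds $w/20$ for all large $d$. ∎

**Corollary 2.** Fix $k\ge2$ and let $n=d$. If LPN$_\theta$ holds for some $\theta>0$, polynomial-time learners for parities need overhead $n^{\Omega(1)}$, although $O(\log n)$ suffices without a time limit. If it holds for every $\theta<1$, the optimal exponent of the polynomial-time overhead is exactly $1-1/k$.

*Proof.* Combine Theorems 3 and 4 with the bound $O(kd\log(n/k)+n\log n)$ of [2, Theorem 1]. ∎

## VII. Conclusion and Future Work

We studied the cost of efficiency in collaborative learning with conflicting labeling functions. With two labeling functions and $n=d$, an unrestricted learner needs overhead $O(\log n)$. A learner limited to polynomially many ERM calls needs $\Theta(n/\log n)$, and random grouping attains this rate. For parities, the optimal polynomial-time exponent is $1/2$ under low-noise LPN, and it is $1-1/k$ for $k$ labeling functions.

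Our bounds are tight for fixed $k$ and assume that each client is labeled without noise. Future work includes the exact dependence on a growing $k$ and the polynomial-time overhead of halfspaces.

## Appendix

### Proof of Lemma 3

Condition on the past and on the groups of a phase, and extend each pool to an infinite i.i.d. sequence. The training set of a pure group then consists of $m$ independent examples from the uniform mixture of its members, labeled by one function in $\mathcal F$. So $\mathsf L$ has average error above $\epsilon/4$ with probability at most $\xi$.

The number $Y$ of draws of a given member is Binomial$(m,1/B)$. Hence

$$\mathbb P(Y>\rho)\le e^{-\rho}\,\mathbb Ee^Y\le e^{(e-1)m/B-\rho}\le\xi .$$

Each group is also validated $B$ times, on examples independent of its classifier. A group therefore contributes at most $(2B+1)\xi\le3n\xi$ to the failure probability.

There are at most $n$ phases, and Step 3 contributes at most $n\xi$. Together with Lemma 2, the total is at most $\delta/2+3n^2G\xi+n\xi\le\delta$. ∎

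### Proof of Lemma 6

*Forms and tables.* Write examples as $z=(x,y)\in\mathbb F_2^{d+1}$. Every $k$-linear form on this space has a unique expansion

$$P(z_1,\dots,z_k)=\sum_{S\subseteq[k]}\Big(\prod_{r\in S}y_r\Big)P^S\big((x_r)_{r\notin S}\big),\tag{1}$$

where each $P^S$ is multilinear. Let $\mathcal M_\ell$ be the space of forms with $P^S=0$ whenever $|S|>\ell$. Then $\mathcal M_{-1}=\{0\}$ and $\dim(\mathcal M_\ell/\mathcal M_{\ell-1})\le2^kd^{k-\ell}$. Call $P$ *monic* if $P^{[k]}=1$. The form

$$P^*=\prod_{r=1}^k\big(y_r+f_r(x_r)\big)$$

is monic. It vanishes whenever all its arguments come from one client, because the factor indexed by that client's type is zero.

Each client supplies $k$ batches $(z_{r,1},\dots,z_{r,m})$, one for each $r\in[k]$. The *table* of $P$ at client $j$ is the array

$$T_j(P)=\big(P(z_{1,a_1},\dots,z_{k,a_k})\big)_{a\in[m]^k}$$

computed from that client's batches. Let $I^j$ be the space of forms whose tables vanish at clients $1,\dots,j-1$, and let $I^j_\ell=I^j\cap\mathcal M_\ell$. Every $I^j$ contains $P^*$.

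*Construction of $\phi_j$.* Using only the earlier clients' data, choose a monic $P_0\in I^j$. For $\ell=0,\dots,k-1$, set

$$b_\ell=\frac{3k2^kd^{k-\ell}}{\gamma N},\qquad q_\ell=\Big\lceil b_\ell+\log_2\frac{3k}\gamma\Big\rceil,$$

and draw a list $R_\ell$ of $q_\ell$ independent uniform elements of $I^j_\ell$.

On input $(x_1,\dots,x_k)$, replace the last point of client $j$'s batch $r$ by $x_r$, and regard its label $y_r$ as unknown. Let $\mathcal L\subseteq\mathbb F_2^{[m]^k}$ be the span of the arrays

$$a\mapsto u\big((a_r)_{r\in S}\big)\,P^S\big((x_{r,a_r})_{r\notin S}\big),$$

over all $\ell<k$, $P\in R_\ell$, $|S|\le\ell$ and functions $u:[m]^S\to\mathbb F_2$. This space does not depend on the labels of client $j$. By (1), it contains $T_j(P)$ for every listed form $P$, whatever those labels are.

Look for a linear functional $\lambda$ that vanishes on $\mathcal L$ and has coefficient 1 at the corner $(m,\dots,m)$. If there is none, output the zero vector. Otherwise, $\lambda(T_j(P_0))$ is a multilinear polynomial in $y_1,\dots,y_k$. Only the corner entry involves all $k$ unknowns, and $P_0$ is monic, so the coefficient of $y_1\cdots y_k$ is 1. The polynomial therefore equals 1 at some pattern. Output the first such pattern.

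For fixed $k$, all these steps are linear algebra in polynomial dimension.

*Failure rate.* The map $\phi_j$ does not use the last examples of client $j$'s batches. We may therefore take those examples as the test tuple of Definition 2. Let $j$ be uniform in $[N]$, and define

$$\Delta_{j,\ell}=\dim\Big(I^j_\ell\big/\big(I^{j+1}_\ell+I^j_{\ell-1}\big)\Big).$$

We bound the probabilities of three bad events.

(i) *$\Delta_{j,\ell}>b_\ell$ for some $\ell$.* Let $J^j_\ell$ be the image of $I^j_\ell$ in $\mathcal M_\ell/\mathcal M_{\ell-1}$. The preimage of $J^{j+1}_\ell$ in $I^j_\ell$ is $I^{j+1}_\ell+I^j_{\ell-1}$. Hence $\Delta_{j,\ell}=\dim J^j_\ell-\dim J^{j+1}_\ell$, and the sum over $j$ telescopes to at most $2^kd^{k-\ell}$. By Markov's inequality and a union bound over $\ell$, this event has probability at most $\gamma/3$.

(ii) *Event (i) does not occur, but some $R_\ell$ fails to span the quotient defining $\Delta_{j,\ell}$.* Given the batches of clients $1,\dots,j$, the list $R_\ell$ maps to independent uniform elements of this quotient. By a union bound over nonzero functionals, it fails to span with probability at most $2^{\Delta_{j,\ell}-q_\ell}\le\gamma/(3k)$. This event also has probability at most $\gamma/3$.

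(iii) *No functional $\lambda$ exists.* This means that the unit array at the corner lies in $\mathcal L$. For $\ell<k$, the choice of $m$ gives $(d/m)^{k-\ell}\le N/C$ and $m^{\ell-k}\le1/C$. Therefore

$$\frac{\dim\mathcal L}{m^k}\le2^k\sum_{\ell<k}q_\ell m^{\ell-k}\le\frac{k2^k}{C}\Big(\frac{3k2^k}\gamma+\log_2\frac{3k}\gamma+1\Big)\le\frac{6k^24^k}{\gamma C}=\frac\gamma3 .$$

So $\mathcal L$ contains at most a fraction $\gamma/3$ of the unit arrays. Given $j$ and the lists $R_\ell$, the points of client $j$ are i.i.d. Permuting them within batches permutes the coordinates of $\mathcal L$, and these permutations act transitively on $[m]^k$. All unit arrays are thus equally likely to lie in $\mathcal L$, and this event has probability at most $\gamma/3$.

Suppose that none of the three events occurs. Then $I^j_\ell=\operatorname{span}R_\ell+I^{j+1}_\ell+I^j_{\ell-1}$ for every $\ell<k$. By induction on $\ell$,

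$$I^j_{k-1}\subseteq I^{j+1}+\sum_{\ell<k}\operatorname{span}R_\ell .\tag{2}$$

Both $P_0$ and $P^*$ are monic, so $P_0-P^*\in I^j_{k-1}$. Since $P^*\in I^{j+1}$, the form $P_0$ lies in the right side of (2). Forms in $I^{j+1}$ have zero tables at client $j$, so $T_j(P_0)\in\mathcal L$ at the true labels.

The true labels therefore give $\lambda(T_j(P_0))=0$, while the output pattern gives 1. The two patterns differ, which proves that the average failure rate is at most $\gamma$. ∎
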